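# A Square-Root Law and a Treewidth Threshold for Iterative Block Matrix Inversion (IBMI) of Covariance Matrices with a Sparse Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative block matrix inversion (IBMI) algorithm approximates the inverse of a dense symmetric positive definite matrix by repeatedly inverting principal sub-matrices. We study what overlap between these blocks can achieve when the inverse is sparse, with graph $G$, and the condition number is $\kappa$. If $K$ blocks overlap by $\delta\ge1$ layers of $G$, then $O(K\max\{1,\sqrt\kappa/\delta\})$ iterations halve the error, whereas order $\kappa$ can be needed without overlap. The dependence on $\kappa$ and $\delta$ is sharp. When blocks may have more nodes than the treewidth of $G$, suitable blocks give the exact inverse in one iteration. Otherwise, provided each node carries enough unknowns, every choice of blocks needs at least order $\sqrt\kappa$ steps in the worst case. With one unknown per node this dichotomy can fail, but it holds on the $n\times n$ grid. For fixed $n\ge6$ and blocks of at most $b$ nodes, the worst-case number of steps there is of order $\kappa$ for $b\le4$, of order $\sqrt\kappa$ for $5\le b\le n$, and bounded for $b>n$.

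## 1. Introduction

Many computations in spatial statistics pass between a covariance matrix $A\in\mathbb R^{p\times p}$ and its inverse $H=A^{-1}$, the precision matrix. For a Gaussian Markov random field, $A$ is dense and often ill-conditioned, while $H$ is sparse.

Building on an estimator of Sidén et al. [18], Paterson, Pestana and Dolean [15] introduced the IBMI algorithm for computing $H$ from $A$. They proved convergence for two non-overlapping blocks. In one of their experiments a 5% overlap cut the iteration count from 476 to one, while in others the algorithm stalled as the condition number grew. This raises the question studied here: how does overlap change the dependence on the condition number, and how large must the blocks be to remove it?

As noted in [15], the algorithm resembles the multiplicative Schwarz method. The theory of that method [5, 19, 20] reduces upper bounds to finding a stable splitting of a vector among the blocks. For a fixed number of blocks and general $A$, it gives an iteration count proportional to the condition number $\kappa$. The same error operator governs the Gaussian Gibbs sampler [1].

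For dense kernel matrices, Beatson, Light and Billings [3] treated domain decomposition as alternating projection. Chen and Biros [6] observed that one layer of overlap keeps the smallest eigenvalue of the additive Schwarz operator away from zero for a discretised Laplace integral operator, and conjectured that this holds for every mesh size.

Treewidth has a long history in graphical models. When the graph of $H$ is decomposable, $H$ has a closed form in terms of inverses of principal sub-matrices of $A$ [12]. Kelner, Koehler, Meka and Rohatgi [10] showed that treewidth controls whether the Lasso can be preconditioned, with a lower bound that is a small power of the treewidth. Colin de Verdière [7] and van der Holst [9] related treewidth to the corank of sparse positive semidefinite matrices; see also [11].

### 1.1. Main Contributions

To our knowledge, neither the square-root rate nor the lower bounds below have appeared before. All results concern exact arithmetic and matrices whose inverse has its non-zeros in a graph $G$.

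- **A square-root law.** For a fixed number of blocks, an overlap of $\delta\ge1$ layers reduces the worst-case iteration count from order $\kappa$ to order $\max\{1,\sqrt\kappa/\delta\}$, without any acceleration (Theorem 3.2). The bound does not depend on $p$, and periodic tridiagonal precision matrices attain it (Proposition 4.2).
- **A treewidth threshold.** Suitable blocks of $\operatorname{tw}(G)+1$ nodes give the exact inverse. If the nodes carry enough unknowns, then blocks with one node fewer need at least order $\sqrt\kappa$ steps for some matrices, even when they are chosen with knowledge of the matrix (Theorem 4.5).
- **One unknown per node.** We find the worst-case order for every block size on square grids of side at least six (Theorem 5.4), and locate the threshold up to a constant factor on cubic grids (Theorem 5.6). An example on eight nodes shows that the hypothesis on the number of unknowns cannot be dropped in general (Proposition 5.7).

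Section 2 sets up the algorithm. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 treats one unknown per node, and Section 6 discusses what remains open.

## 2. The IBMI Algorithm for Matrices with a Sparse Inverse

### 2.1. Graphs, Blocks and Overlap

Let $G$ be a graph with node set $V$. Each node carries one or more unknowns, $p$ in total. Several unknowns per node arise, for example, for vector-valued fields. A symmetric matrix, or its quadratic form, is *local* if it does not couple distinct non-adjacent nodes. We write $\mathcal M(\kappa)$ for the symmetric positive definite matrices $A$ that have a local inverse and spectral condition number at most $\kappa$.

A *block* is a set of nodes, identified with the unknowns they carry. Blocks $I_1,\dots,I_K$ *have overlap* $\delta$ if there is a partition $V=\Omega_1\cup\dots\cup\Omega_K$ such that $I_k$ contains every node within distance $\delta$ of $\Omega_k$.

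A *tree decomposition* of $G$ is a tree whose vertices are blocks, such that every node and every edge of $G$ lies in a block, and the blocks containing any given node form a subtree. The *treewidth* $\operatorname{tw}(G)$ is the least $b$ for which there is one with blocks of at most $b+1$ nodes. At most $|V|$ blocks are needed.

### 2.2. The Error Recurrence

For a block $I$ with complement $J$, one *step* of the algorithm in [15] is

$$
\tilde H\ \longmapsto\ \begin{bmatrix}A_I^{-1}+A_I^{-1}A_{I,J}\tilde H_JA_{J,I}A_I^{-1}&-A_I^{-1}A_{I,J}\tilde H_J\\-\tilde H_JA_{J,I}A_I^{-1}&\tilde H_J\end{bmatrix}.\tag{2.1}
$$

An *iteration* takes one step with each of $I_1,\dots,I_K$.

Let $B_I$ be $A_I^{-1}$ padded with zeros, and put $P_I=B_IA$ and $Q_I=\mathbf I-P_I$, where $\mathbf I$ is the identity. In the inner product $\langle x,x'\rangle_A=x^*Ax'$, the matrix $P_I$ is the orthogonal projection onto the vectors supported in $I$. The matrix $Q_I$ is the orthogonal projection onto $\{Hr:r_I=0\}$. Hence, for $x=Hy$,

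$$
\|x\|_A^2=y^\top Hy,\qquad \|P_Ix\|_A^2=\min\{z^\top Hz:\ z_I=y_I\}.\tag{2.2}
$$

The map (2.1) equals $\tilde H\mapsto B_I+Q_I\tilde HQ_I^\top$, and it fixes $H$. After steps with blocks $I_1,\dots,I_t$, we therefore have

$$
\tilde H_t-H=E_t(\tilde H_0-H)E_t^\top,\qquad E_t=Q_{I_t}\cdots Q_{I_1}.\tag{2.3}
$$

Here $E_t$ is the multiplicative Schwarz error operator. We measure the error by $\operatorname{err}_t=\|A^{1/2}(\tilde H_t-H)A^{1/2}\|_2$. By (2.3),

$$
\operatorname{err}_t\le\|E_t\|_A^2\operatorname{err}_0,\qquad\text{and}\qquad \operatorname{err}_t\ge\tfrac12\|E_t\|_A^2\quad\text{if }\tilde H_0\preceq\tfrac12H .
$$

Scaling $A$ changes neither $E_t$ nor $\kappa$. Lower bounds on $\|E_t\|_A$ thus apply, after scaling, to any fixed initial guess, including the identity used in [15].

## 3. Convergence with Overlapping Blocks

### 3.1. The Square-Root Law

We will split a vector among the blocks using a sparse approximate square root of $H$. The first lemma provides it.

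**Lemma 3.1.** *Let $\delta\ge1$ be an integer, let $0<a\le1$, and put $\gamma=\frac14\min\{1,\delta\sqrt a\}$. There is a complex polynomial $q$ of degree $\delta$ such that*

$$\gamma\lambda\le|q(\lambda)|^2\le\lambda\qquad(a\le\lambda\le1).$$

*Proof.* Let $N=2\delta$, let $C_N$ be the Chebyshev polynomial of degree $N$, and define

$$\sigma(\lambda)=\lambda-\frac{1-C_N(1-2\lambda)}{2N^2}.$$

For $\lambda=\sin^2\theta$ we have $\sigma=\sin^2\theta-N^{-2}\sin^2N\theta\in[0,\lambda]$. For $\lambda=-\sinh^2\phi$ we have $\sigma=N^{-2}\sinh^2N\phi-\sinh^2\phi\ge0$. For $\lambda>1$ we have $\sigma\ge\lambda$, because $N$ is even. Thus $(\sigma+a)/2$ is positive on $\mathbb R$, and so equals $|q|^2$ for a polynomial $q$ of degree $\delta$. The upper bound follows.

For the lower bound, we claim that

$$g(\theta):=N^2\csc^2N\theta-\csc^2\theta\ge\delta^2\qquad(0<\theta\le\pi/2).$$

(A sharp inequality of this type is used for multigrid smoothers in [13].) The classical identity $g(\theta)=\sum_{j=1}^{N-1}\csc^2(\theta+j\pi/N)$ shows that $g$ is even and convex on $(-\pi/N,\pi/N)$. On that interval, $g\ge g(0)=(N^2-1)/3\ge\delta^2$. If $\pi/N\le\theta\le\pi/2$, then $\sin\theta\ge2/N$, so $g\ge3N^2/4$. This proves the claim.

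With $s=\delta^2\lambda$, the claim gives $\sigma/\lambda\ge s/(1+s)$ on $(0,1]$. Therefore

$$\frac{2|q(\lambda)|^2}{\lambda}\ge\frac{s}{1+s}+\frac{\delta^2a}{s}.$$

The right side is at least $1/2$ when $s\ge1$. When $s\le1$, it is at least $s/2+\delta^2a/s\ge\delta\sqrt{2a}$. ∎

The next theorem only requires $H$ to be spectrally equivalent to a local matrix. For $A\in\mathcal M(\kappa)$, take $S=H$ and $\beta=1$.

**Theorem 3.2.** *Let $A$ be symmetric positive definite, and suppose that $S\preceq H\preceq\beta S$, where $S$ is local and positive definite with condition number at most $\kappa$. If $I_1,\dots,I_K$ have overlap $\delta$, then one iteration, in any order, satisfies*

$$
\|E_K\|_A^2\le1-\frac{\gamma}{\beta K},\qquad
\gamma=\begin{cases}\frac14\min\{1,\delta/\sqrt\kappa\},&\delta\ge1,\\ 1/\kappa,&\delta=0.\end{cases}
$$

*In particular, for $\delta\ge1$ the error is reduced by a factor $\varepsilon$ within $\lceil4\beta K\max\{1,\sqrt\kappa/\delta\}\ln(1/\varepsilon)\rceil$ iterations.*

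*Proof.* Scale so that $\|S\|_2=1$. Take $q$ from Lemma 3.1 with $a=1/\kappa$, or $q=\kappa^{-1/2}$ if $\delta=0$, and put $F=q(S)$. Since $\beta^{-1}S^{-1}\preceq A\preceq S^{-1}$,

$$
\frac\gamma\beta\|u\|_2^2\le\|Fu\|_A^2\le\|u\|_2^2\qquad(u\in\mathbb C^p).\tag{3.1}
$$

Given $x$, let $u=F^{-1}x$. Let $u_k$ agree with $u$ on $\Omega_k$ and vanish elsewhere, and set $v_k=Fu_k$. Then $x=\sum_kv_k$. The matrix $F$ couples only nodes within distance $\delta$, so $v_k$ is supported in $I_k$. By (3.1), the tail sums $w_j=\sum_{k\ge j}v_k$ satisfy

$$\|w_j\|_A^2\le\|u\|_2^2\le(\beta/\gamma)\|x\|_A^2.$$

We finish with the usual subspace correction argument (cf. [19, 20]). Put $x_0=x$, $x_k=Q_{I_k}x_{k-1}$ and $d_k=x_{k-1}-x_k$. Orthogonality gives $\langle v_k,x_k\rangle_A=0$ and

$$
\sum_{j=1}^K\|d_j\|_A^2=\|x\|_A^2-\|E_Kx\|_A^2.\tag{3.2}
$$

Since $x=x_k+d_1+\dots+d_k$,

$$
\|x\|_A^2=\sum_k\sum_{j\le k}\langle v_k,d_j\rangle_A=\sum_j\langle w_j,d_j\rangle_A\le\Big(\frac{\beta K}{\gamma}\Big)^{1/2}\|x\|_A\Big(\sum_j\|d_j\|_A^2\Big)^{1/2}.
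$$

Squaring and using (3.2) completes the proof. ∎

**Remark 3.3.** The same splitting satisfies $\sum_k\|v_k\|_A^2\le(\beta/\gamma)\|x\|_A^2$. Hence the additive Schwarz operator $\sum_kP_{I_k}$ has its spectrum in $[\gamma/\beta,K]$. For fixed $K$, $\beta$, tolerance and $\delta\ge1$, conjugate gradients with this preconditioner needs $O(\kappa^{1/4})$ iterations.

### 3.2. Exact Termination

The next result is the IBMI counterpart of the classical formula for decomposable models [12]. It supplies the easier half of the threshold theorem.

**Theorem 3.4.** *Let $H$ be local. Suppose that $I_1,\dots,I_K$ are the blocks of a tree decomposition of $G$, ordered so that each block after the first is adjacent in the tree to an earlier one. Then $E_K=0$, so one iteration returns $H$ from any initial guess.*

*Proof.* Let $U_k=I_1\cup\dots\cup I_k$. We show by induction that the range of $E_k$ lies in $\{Hr:r_{U_k}=0\}$. This holds for $k=1$, and for $k=K$ it is the theorem.

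For $k>1$, write $I=I_k$, $J=V\setminus I$ and $U=U_{k-1}$. Delete the tree edge between $I$ and its earlier neighbour. Let $C$ consist of the nodes that occur only in blocks on the side of $I$. By the definition of a tree decomposition, $C\cap U=\emptyset$, $I\subseteq U\cup C$, and every neighbour of $C$ outside $C$ lies in $I$.

Let $r_U=0$, and split $r=r'+r''$, with $r'$ supported in $C$ and $r''$ supported outside $U\cup C$. Then $r''$ vanishes on $U_k$, and $Q_IHr''=Hr''$.

Since $Q_I$ does not change entries in $J$, we have $Q_IHr'=H\tilde r$, where $\tilde r_I=0$ and $\tilde r_J=H_J^{-1}(Hr')_J$. The vector $(Hr')_J$ is supported in $J\cap C$, and $H_J$ does not couple $J\cap C$ to $J\setminus C$. So $\tilde r$ is supported in $J\cap C$, which is disjoint from $U_k$. ∎

**Remark 3.5.** The exponential kernel on a line has a tridiagonal inverse. Consecutive intervals sharing at least one index form a tree decomposition of its graph. This accounts for the single iteration reported for that kernel with 1D data in [15].

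## 4. Worst-Case Cost of the IBMI Algorithm

The cost of a step does not depend on $\kappa$, so we count steps. Fix $G$ and the number of unknowns at each node. Let $T(b,\kappa)$ be the least $t$ such that, for every $A\in\mathcal M(\kappa)$, some sequence of $t$ blocks of at most $b$ nodes has $\|E_t\|_A\le\frac12$. The blocks may depend on $A$. Throughout, $c>0$ denotes a constant that may depend on $G$ but not on $\kappa$.

### 4.1. Sharpness of the Square-Root Law

All our lower bounds use the following estimate, which is a form of the union bound for products of projections (cf. [8]).

**Lemma 4.1.** *Let $\mathcal F$ be a family of blocks, let $y\ne0$ and let $\eta>0$. Suppose that for each $I\in\mathcal F$ there is a vector $z$ with $z_I=y_I$ and $z^\top Hz\le\eta\,y^\top Hy$. Then a sequence of $t$ blocks from $\mathcal F$ can have $\|E_t\|_A\le\frac12$ only if $t\ge1/(4\eta)$.*

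*Proof.* Let $x=Hy$ and $x_k=E_kx$, with $x_0=x$. The two terms on the right of

$$x_k-x=Q_{I_k}(x_{k-1}-x)-P_{I_k}x$$

are orthogonal. By (2.2), $\|x_k-x\|_A^2\le\|x_{k-1}-x\|_A^2+\eta\|x\|_A^2$. Hence $\|E_t\|_A\ge1-\sqrt{t\eta}$. ∎

**Proposition 4.2.**

*(a) If some edge of $G$ lies in none of the blocks, then some $A\in\mathcal M(\kappa)$ needs at least $\kappa/4$ steps, in any order, to reach $\|E_t\|_A\le\frac12$.*

*(b) Let $\delta\ge1$ and $\kappa\ge36\delta^2$. On the cycle of length $6\delta$, with one unknown per node, there are three blocks with overlap $\delta$ and a matrix $A\in\mathcal M(\kappa)$ that needs at least $\sqrt\kappa/(48\delta)$ steps, in any order.*

*Proof.* (a) Choose one unknown at each end of the edge, say $i$ and $j$. Let $H$ be the identity except for $H_{ij}=H_{ji}=(\kappa-1)/(\kappa+1)$. Apply Lemma 4.1 with $y=e_i+e_j$, $z=\pm(e_i-e_j)$ and $\eta=1/\kappa$.

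(b) Cut the cycle into three arcs of $m=2\delta$ nodes, and let the blocks be the unions of two arcs. They have overlap $\delta$, as is seen by taking each $\Omega_k$ to run between the midpoints of two arcs.

For a vector $w$, let $f_i$ and $l_i$ be its first and last entries on arc $i$, with $i$ taken modulo 3. Let $L_i(w)$ be the sum of squared differences along that arc. With $\tau=3/\sqrt\kappa\le1/m$, define the local form

$$
w^\top Hw=\sum_iL_i(w)+\tau\sum_i(f_i^2+2l_if_{i+1})+2m\tau^2\sum_if_i^2+\tau^2\|w\|_2^2 .
$$

The second sum equals $(\sum_if_i)^2+2\sum_i(l_i-f_i)f_{i+1}$. Since $(l_i-f_i)^2\le mL_i(w)$,

$$2\tau|(l_i-f_i)f_{i+1}|\le\tfrac12L_i(w)+2m\tau^2f_{i+1}^2.$$

Thus $H\succeq\tau^2\mathbf I$. Bounding the four terms separately gives $\|H\|_2\le4+1+1+\frac14<9$, so $A\in\mathcal M(\kappa)$.

The all-ones vector $y$ has $y^\top Hy\ge9\tau$. Given a block, let $z$ equal $1$ on it and $-2$ on the remaining arc. Then $z^\top Hz=18m\tau^2$, so Lemma 4.1 applies with $\eta=2m\tau=12\delta/\sqrt\kappa$. ∎

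**Remark 4.3.** The square root is due to the sparsity of $H$, and sparsity of $A$ does not give it. Let $A$ be the Laplacian of a fixed connected graph plus $\epsilon\mathbf I$, and let $x$ be the all-ones vector. Then $\|P_Ix\|_A^2=O(\epsilon)\|x\|_A^2$ for every $I\ne V$. Order $\kappa$ steps are needed, however much the blocks overlap.

### 4.2. The Treewidth Threshold

The example in Proposition 4.2(b) has three scales. The largest imposes linear constraints. The middle one is the square of a functional that no block can determine. The smallest restores positive definiteness. We now state this construction in general.

**Lemma 4.4.** *Let $L\succeq0$ and $M$ be local, and let $\ell$ be a linear functional on $\ker L$. Suppose that*

1. *$w^\top Mw=\ell(w)^2$ for all $w\in\ker L$;*
2. *for each block $I$ of at most $b$ nodes, some $w\in\ker L$ has $w_I=0$ and $\ell(w)\ne0$.*

*Then $T(b,\kappa)\ge c\sqrt\kappa$ for all $\kappa\ge1$.*

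*Proof.* Let $\mu=\|M\|_2$, and choose $\lambda>0$ with $u^\top Lu\ge\lambda\|u\|_2^2$ for all $u\perp\ker L$. Write $w=v+u$ with $v\in\ker L$ and $u\perp\ker L$. For $0<\epsilon\le\lambda/(2\mu)$, condition 1 gives

$$
w^\top(L+\epsilon M)w\ge\frac\lambda2\|u\|_2^2-2\epsilon\mu\|u\|_2\|v\|_2\ge-\frac{2\mu^2}{\lambda}\epsilon^2\|w\|_2^2 .
$$

With $D=1+2\mu^2/\lambda$, the local matrix

$$H_\epsilon=L+\epsilon M+D\epsilon^2\mathbf I$$

therefore satisfies $H_\epsilon\succeq\epsilon^2\mathbf I$. Its condition number is $O(\epsilon^{-2})$.

Fix $y\in\ker L$ with $\ell(y)=1$, so that $y^\top H_\epsilon y\ge\epsilon$. Given $I$, take $w$ from condition 2 and put $z=y-w/\ell(w)$. Then $z_I=y_I$, $Lz=0$ and $\ell(z)=0$. Hence $z^\top H_\epsilon z=D\epsilon^2\|z\|_2^2$.

There are finitely many blocks, and the vectors $z$ do not depend on $\epsilon$. So Lemma 4.1 applies with $\eta=O(\epsilon)$. Taking $\epsilon$ proportional to $\kappa^{-1/2}$ proves the bound for large $\kappa$. The remaining values follow by decreasing $c$, since $T\ge1$. ∎

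A *bramble* is a family of connected sets of nodes, any two of which share a node or are joined by an edge. Seymour and Thomas [17] proved that every graph $G$ has a bramble such that no set of at most $\operatorname{tw}(G)$ nodes meets all its members.

**Theorem 4.5.** *Let $G$ be a graph with maximum degree $\Delta$, and let $b\ge1$.*

*(a) If $b>\operatorname{tw}(G)$, then a fixed sequence of at most $|V|$ blocks of at most $b$ nodes gives the exact inverse whenever $H$ is local.*

*(b) There is a number $m(G)$ such that, if every node carries at least $m(G)$ unknowns and $b\le\operatorname{tw}(G)$, then $T(b,\kappa)\ge c\sqrt\kappa$.*

*(c) We always have $T(b,\kappa)\le3|V|^2\kappa$. If $b>\Delta$, then $T(b,\kappa)\le7|V|^2\sqrt\kappa$.*

*Proof.* Part (a) follows from Theorem 3.4. Part (c) follows from Theorem 3.2 with $K=|V|$, using single nodes ($\delta=0$) or closed neighbourhoods ($\delta=1$) as blocks.

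For (b), take a bramble $\mathcal B$ as above and let $m(G)=|\mathcal B|$. For each $B\in\mathcal B$ and each $v\in B$, reserve a separate unknown $w_{v,B}$ at node $v$. Let $L$ be the sum of $(w_{u,B}-w_{v,B})^2$ over all $B$ and all edges $uv$ within $B$, plus the squares of all unreserved unknowns. Each $B$ is connected. So $\ker L$ consists of the vectors with $w_{v,B}=\xi_B$ for arbitrary numbers $\xi_B$, and with all other entries zero.

For each ordered pair $(B,B')$, choose nodes $u\in B$ and $u'\in B'$ that are equal or adjacent. Let $M$ be the sum of the products $w_{u,B}\,w_{u',B'}$. This form is local, and on $\ker L$ it equals $\ell^2$, where $\ell=\sum_B\xi_B$.

A block of at most $\operatorname{tw}(G)$ nodes is disjoint from some $B\in\mathcal B$. The null vector with $\xi_B=1$ and all other $\xi_{B'}=0$ vanishes on that block and has $\ell=1$. Lemma 4.4 now applies. ∎

Under the hypothesis of (b) on the number of unknowns, $T(b,\kappa)$ is thus either bounded or at least of order $\sqrt\kappa$. It is of order exactly $\sqrt\kappa$ throughout the range $\Delta<b\le\operatorname{tw}(G)$.

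## 5. Results for One Unknown per Node

In this section every node carries a single unknown. The members of a bramble can then no longer be given separate unknowns, and other constructions are needed.

### 5.1. A Lower Bound for General Graphs

Van der Holst's parameter $\nu^=(G)$ [9, 11] is the largest corank of a local matrix $L\succeq0$ with the strong Arnold property. This property says that $X=0$ is the only symmetric matrix that vanishes on the diagonal and on the edges and satisfies $LX=0$.

Write $X=ZYZ^\top$, where the columns of $Z$ are a basis of $\ker L$. The property is then seen to be equivalent to the following one: *the products $w_uw_v$, with $u$ and $v$ equal or adjacent, span all quadratic forms on $\ker L$.*

**Proposition 5.1.** *If $b<\nu^=(G)$, then $T(b,\kappa)\ge c\sqrt\kappa$.*

*Proof.* Take $L$ attaining $\nu^=(G)$. The coordinates in a block of at most $b$ nodes span a proper subspace of the dual of $\ker L$. Choose $\ell$ outside these finitely many subspaces. This gives condition 2 of Lemma 4.4, and the spanning property supplies $M$. ∎

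### 5.2. Square Grids

Let $\Gamma_n$ be the $n\times n$ grid, the graph of the five-point stencil. Colin de Verdière [7] showed that parameters of this kind are unbounded on planar graphs. We need a bound that is sharp for $\Gamma_n$.

**Lemma 5.2.** *For $n\ge2$, we have $\nu^=(\Gamma_n)\ge n+1$.*

*Proof.* Write $w_{i,j}$ for the unknown in row $i$ and column $j$. Let $\Theta=(\theta_{kl})$ be a $2\times2$ matrix with positive entries and positive determinant. For $1\le j\le n-2$ and $1\le i\le n-1$ with $i+j$ even, put

$$
\begin{bmatrix}r_1\\r_2\end{bmatrix}=\begin{bmatrix}w_{i,j+1}\\w_{i+1,j+1}\end{bmatrix}-\Theta\begin{bmatrix}w_{i,j}\\w_{i+1,j}\end{bmatrix},
$$

and include in $L$ the term

$$\frac{\theta_{22}}{\theta_{12}}r_1^2-2r_1r_2+\frac{\theta_{11}}{\theta_{21}}r_2^2.$$

This term is positive definite in $(r_1,r_2)$. It is also local, since the coefficients of the two diagonal products $w_{i,j}w_{i+1,j+1}$ and $w_{i+1,j}w_{i,j+1}$ cancel.

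For each such $j$ and each row $i$ left unpaired, include $(w_{i,j+1}-w_{i,j})^2$. Finally, include the squared differences along column $n$.

A null vector of $L$ is now given by an arbitrary first column $(\xi_1,\dots,\xi_n)$ and an arbitrary constant value $\xi_0$ on column $n$. So $L$ has corank $n+1$. Column $n-1$ is an invertible image of column 1. Hence the products $w_{i,n-1}w_{i,n}$ and $w_{1,n}^2$ span all the monomials $\xi_0\xi_i$, $0\le i\le n$.

It remains to choose $\Theta$ so that the products $w_{i,j}^2$ and $w_{i,j}w_{i+1,j}$, for $j\le n-1$, span the quadratic forms in $\xi_1,\dots,\xi_n$. Their coefficients are polynomials in the entries of $\Theta$, and the admissible $\Theta$ form a non-empty open set. It therefore suffices to verify spanning for one real matrix, admissible or not.

Take $\Theta=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Each column is then obtained from the previous one by exchanging the paired entries. Extend this rule to two fictitious columns numbered $0$ and $n$, which gives $n$ rounds of exchanges.

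An entry moves one row per round in a fixed direction, except that it rests for one round and turns back at the top or bottom. After $n$ rounds, the entry from row $i$ is in row $n+1-i$. The order has been reversed, so any two entries were exchanged in some round. They are then neighbours in two consecutive columns, at least one of which is numbered between $1$ and $n-1$. Thus every monomial $\xi_k\xi_l$ with $1\le k,l\le n$ occurs. ∎

Blocks too small to contain the whole stencil are slower still. The next proof starts from an orthogonal representation in general position, in the sense of [14].

**Lemma 5.3.** *On $\Gamma_n$ with $n\ge6$, we have $T(4,\kappa)\ge c\kappa$.*

*Proof.* It suffices to find a local $L\succeq0$ and a vector $y$ with $y^\top Ly>0$ such that

$$
\text{for every block }I\text{ with }|I|\le4,\text{ some }z\in\ker L\text{ has }z_I=y_I.\tag{5.1}
$$

Indeed, $H=L+\epsilon\mathbf I$ then has condition number $O(1/\epsilon)$, and Lemma 4.1 applies with $\eta=O(\epsilon)$.

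First consider the octahedron, whose six nodes form three non-adjacent pairs. Assign to these pairs three orthonormal bases of $\mathbb R^2$, with no two of the six vectors parallel. Their Gram matrix $L$ is local and is non-zero on every edge. Any two of the vectors form a basis, so any four entries of a null vector can be prescribed. Thus (5.1) holds for every $y$, and we fix one with $y^\top Ly>0$.

Next, we show that an edge $uv$ can be subdivided by a new node $s$. Add to $L$ the term

$$(w_s-\alpha w_u-\alpha'w_v)^2,\qquad \alpha\alpha'=-L_{uv}.$$

This cancels the coupling between $u$ and $v$, and gives non-zero couplings on the two new edges. Extend $y$ and all null vectors by the rule $w_s=\alpha w_u+\alpha'w_v$. The value of $y^\top Ly$ is unchanged, and we need only check (5.1) for $I=I'\cup\{s\}$ with $|I'|\le3$.

By (5.1) before the subdivision, the affine set

$$\{(z_u-y_u,\ z_v-y_v):\ z\in\ker L,\ z_{I'}=y_{I'}\}\subseteq\mathbb R^2$$

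meets both coordinate axes. It therefore contains the origin or a whole line, and so meets all but at most one of the lines through the origin. Each $I'$ thus excludes at most one ratio $\alpha/\alpha'$, and a valid choice exists.

Finally, the grid $\{-2,\dots,3\}^2$ contains a subdivided octahedron. Take the sub-grid $\{-1,0,1\}^2$, which is a subdivided wheel, together with the following four paths made of straight segments:

$$(0,2)\to(0,1),\qquad (0,2)\to(\pm2,2)\to(\pm2,0)\to(\pm1,0),$$

$$(0,2)\to(0,3)\to(3,3)\to(3,-2)\to(0,-2)\to(0,-1).$$

At every unused node of $\Gamma_n$, set $y$ to zero and add the square of the unknown to $L$. ∎

**Theorem 5.4.** *Let $n\ge6$. On $\Gamma_n$ with one unknown per node,*

$$
T(b,\kappa)=\begin{cases}\Theta(\kappa),&1\le b\le4,\\ \Theta(\sqrt\kappa),&5\le b\le n,\\ O(1),&b>n,\end{cases}
$$

*where the implied constants depend only on $n$. In the last case, one iteration with suitable blocks gives the exact inverse.*

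*Proof.* Number the nodes row by row. The windows of $n+1$ consecutive nodes form a tree decomposition, so Theorem 3.4 settles the case $b>n$. The other upper bounds are Theorem 4.5(c) with $\Delta=4$. The lower bounds follow from Lemma 5.3, and from Lemma 5.2 with Proposition 5.1. ∎

**Corollary 5.5.** *Consider a class of graphs with one unknown per node. There is a block size $b$ such that $T(b,\kappa)=o(\sqrt\kappa)$ for every graph in the class if and only if the class has bounded treewidth.*

*Proof.* Bounded treewidth suffices by Theorem 3.4. If the treewidth is unbounded, then for each $n$ some graph $G$ in the class has $\Gamma_n$ as a minor [16]. Taking minors does not increase $\nu^=$ [9], so $\nu^=(G)>n$ by Lemma 5.2. Now apply Proposition 5.1. ∎

### 5.3. Cubic Grids

On the $n\times n\times n$ grid there are at most $4n^3$ local products, so $\nu^=\le\sqrt{8n^3}$. The true threshold is much larger, because Lemma 4.4 needs only one square $\ell^2$ to be local. We find such a square with the interpolation device used for multiplication in secret sharing [4].

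**Theorem 5.6.** *Let $n\ge8$ and $d=\lfloor n/4\rfloor-1$. On the $n\times n\times n$ grid (the seven-point stencil) with one unknown per node, $T(b,\kappa)\ge c\sqrt\kappa$ for $b<d^2$. For $b>n^2$, one iteration with suitable blocks is exact.*

*Proof.* The second statement follows from Theorem 3.4, using windows of $n^2+1$ consecutive nodes.

For the first, we build a finite-difference table in the planar grid $\{0,\dots,4d-1\}\times\{0,\dots,2d+1\}$. For $0\le j\le d$ and $0\le i\le2d-1-j$, use squared differences to force a common value $f_{i,j}$ on the path

$$(2i+1,2j),\quad(2i+1,2j+1),\quad(2i,2j+1).$$

For $j<d$ and $i\le2d-2-j$, let $w_{kl}$ denote the unknown at $(2i+1+k,\,2j+1+l)$, where $k,l\in\{0,1\}$. Add the term

$$(w_{00}-w_{10}+w_{01})^2+(w_{11}-w_{10}-w_{01})^2.$$

It is local, because the products $w_{10}w_{01}$ cancel. The first square imposes $f_{i,j+1}=f_{i+1,j}-f_{i,j}$. The second only determines $w_{11}$, which appears in no other term.

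Adding the square of the unknown at $(2i+1,2d)$ for each $i\le d-1$ imposes $f_{i,d}=0$. On the nodes used so far, the null vectors then correspond exactly to the sequences $(f_{i,0})_{0\le i<2d}$ given by polynomials in $i$ of degree less than $d$.

Now take coordinates $(x_1,x_2,x_3)$ with $0\le x_1,x_2<4d$ and $-2d-2\le x_3\le2d+1$. This box fits in the grid. For $0\le i,k<2d$, do the following.

- Place a table in the half-plane $x_2=2k+1$, $x_3\ge0$, with coordinates $(x_1,x_3)$.
- Place a table in the half-plane $x_1=2i+1$, $x_3\le-1$, with coordinates $(x_2,-1-x_3)$.
- Join $(2i+1,2k+1,0)$ to $(2i+1,2k+1,-1)$ by a squared difference.

Add the squares of all unused unknowns, and call the resulting form $L$. Its kernel is isomorphic to the $d^2$-dimensional space of polynomials $\phi$ of degree less than $d$ in each of two variables. The unknown at $(2i+1,2k+1,0)$ equals $\phi(i,k)$.

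For each block of fewer than $d^2$ nodes, choose a non-zero $\phi$ whose null vector vanishes on that block. Pick a point $(s,s')\in\mathbb R^2$ at which none of these finitely many polynomials vanishes, and put $\ell(\phi)=\phi(s,s')$. This gives condition 2 of Lemma 4.4.

The polynomial $\phi^2$ has degree less than $2d$ in each variable. By Lagrange interpolation, $\ell(\phi)^2$ is therefore a fixed linear combination of the squares $\phi(i,k)^2$, $0\le i,k<2d$. This gives condition 1, with $M$ diagonal. ∎

### 5.4. A Graph on Which the Dichotomy Fails

The Wagner graph has nodes $\mathbb Z_8$, with $j$ adjacent to $j\pm1$ and $j+4$. Its treewidth is four [2]. The following result shows that Theorem 4.5(b) can fail with one unknown per node.

**Proposition 5.7.** *On the Wagner graph with one unknown per node, there are ten blocks of four nodes such that $\|E_{10}\|_A^2\le0.99$ whenever $H$ is local and positive definite.*

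*Proof.* Take the eight closed neighbourhoods, and the two blocks $\{i+2,i+4,i+5,i+7\}$ for $i=0,1$. Let $\|x\|_A=1$, and let $\varepsilon$ be the largest value of $\|P_Ix\|_A$ over these blocks.

The vectors $h_j=He_j/\sqrt{H_{jj}}$ have unit $A$-norm, and are orthogonal for non-adjacent nodes. Each is supported in a closed neighbourhood, so $|\langle h_j,x\rangle_A|\le\varepsilon$.

Put $\rho_i=\langle h_i,h_{i+1}\rangle_A$. Since $h_0\perp h_2$, we have $\rho_0^2+\rho_1^2\le1$. Choose $i\in\{0,1\}$ with $|\rho_i|\le1/\sqrt2$, and let $I=\{i+2,i+4,i+5,i+7\}$. The range of $Q_I$ is the orthogonal sum of $\operatorname{span}(h_i,h_{i+1})$, $\operatorname{span}(h_{i+3})$ and $\operatorname{span}(h_{i+6})$. Hence

$$
1-\varepsilon^2\le\|Q_Ix\|_A^2\le\frac{2\varepsilon^2}{1-|\rho_i|}+2\varepsilon^2\le9\varepsilon^2,
$$

so $\varepsilon^2\ge1/10$. In the notation of (3.2), $P_{I_k}x=P_{I_k}(d_1+\dots+d_k)$ for every $k$. Therefore $\varepsilon^2\le10\sum_j\|d_j\|_A^2$, and (3.2) gives the result. ∎

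## 6. Discussion

For covariance matrices with a sparse inverse, the graph of that inverse governs the worst-case behaviour of the IBMI algorithm. With a fixed number of blocks, one layer of overlap replaces $\kappa$ by $\sqrt\kappa$, and further layers divide the count by $\delta$. With enough unknowns per node, the order $\sqrt\kappa$ cannot be improved until the blocks are large enough to form a tree decomposition, at which point the method becomes direct. With one unknown per node, the threshold block size is $\sqrt p+1$ on square grids and of order $p^{2/3}$ on cubic grids.

The lower bounds concern the worst matrix with a given graph, and particular matrices can converge much faster. Kernels without a sparse inverse, such as the RBF kernel in [15], are covered only through the spectral equivalence allowed in Theorem 3.2.

We have not determined the threshold for an arbitrary graph with one unknown per node. The least $b$ for which $T(b,\kappa)$ is bounded lies between $\nu^=(G)$ and $\operatorname{tw}(G)+1$. By Theorem 5.6 and Proposition 5.7, it can differ from each of them. It also remains open whether, in that setting, exact termination for all local $H$ always requires blocks of $\operatorname{tw}(G)+1$ nodes.
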